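\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short proof of the second-eigenvalue bound for the Rayleigh quotient with symmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prajapati and Sharma bounded the Rayleigh quotient of a Hermitian matrix $H$, subject to symmetric constraints $v^TS_0v=\cdots=v^TS_kv=0$, by the infimum of the second largest eigenvalue of a Hermitian matrix depending on $2k+1$ real parameters. Their theorem adds that the infimum is attained under a rank condition, and that the bound is exact if the infimum is attained at a simple eigenvalue. We give a short proof of the whole theorem. The matrix is read as the real quadratic form $v^*Hv+\real v^TSv$, and exactness then follows from the Courant--Fischer principle without eigenvalue derivatives. Simplicity can be weakened: it suffices that the second eigenvalue exceed the third at a minimizer. An example with two constraints shows that this hypothesis cannot be dropped.
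\end{abstract}

\noindent\textbf{Keywords:} Rayleigh quotient, complex symmetric matrix, real quadratic form, eigenvalue optimization, eigenvalue backward error

\section{Introduction}

Fix a Hermitian matrix $H$ and complex symmetric matrices $S_0,\ldots,S_k$, all of size $n\times n$. Call a vector $v\in\C^n\setminus\{0\}$ \emph{feasible} if $v^TS_jv=0$ for every $j$. This paper concerns the number
\begin{equation}\label{eq:P}
m:=\sup\left\{\frac{v^*Hv}{v^*v}:~v\text{ is feasible}\right\}. \tag{$\mathcal P$}
\end{equation}

Karow~\cite{Kar11} met the case $k=0$ in his study of $\mu$-values for skew-symmetric perturbations. He proved that in this case
\begin{equation}\label{eq:karow}
m=\inf_{t\geq 0}\lambda_2\left(\begin{bmatrix}H&t\overline{S_0}\\ tS_0&\overline H\end{bmatrix}\right),
\end{equation}
where $\lambda_2$ is the second largest eigenvalue. Several constraints arise when one computes eigenvalue backward errors of matrix polynomials with T-palindromic and related structures~\cite{BorKMS15,Sha15}.

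For arbitrary $k$, Prajapati and Sharma~\cite[Theorem 3.5]{PraS21} replaced $tS_0$ in~\eqref{eq:karow} by a linear combination of $S_0,\ldots,S_k$. The resulting infimum is an upper bound for $m$. It is attained under a rank condition, and it equals $m$ if it is attained at a simple eigenvalue. We know of no proof other than theirs. (All references are to the arXiv version of their paper.)

The main work lies in the equality statement, for which~\cite{PraS21} takes three steps. First, a perturbation theorem is used to differentiate the eigenvalue, which gives bilinear relations between the two halves of an eigenvector in $\C^{2n}$. Second, one missing relation is extracted from the eigenvector equation. Third, a symmetry argument shows that the two halves are proportional.

\subsection{Contribution and outline of the paper}

We prove the same theorem without these three steps. In Section~\ref{sec:prelim}, the block matrix is identified with a real quadratic form on $\C^n$. An eigenvector is then a single vector of $\C^n$, and all the constraints play the same role.

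Section~\ref{sec:main} contains the proof. Its key step, Lemma~\ref{lem:vector}, says that if $\lambda_2>\lambda_3$ and the second eigenvector violates a constraint, then adding a small multiple of that constraint lowers $\lambda_2$. Thus equality needs only the gap $\lambda_2>\lambda_3$ at a minimizer. The proof also covers a case that the argument in~\cite{PraS21} leaves untreated (Remark~\ref{rem:last}). Section~\ref{sec:examples} shows that this case occurs, and that the bound can be strict when there is no gap.

Several ingredients are known. The link between such block matrices and real quadratic forms on a complex space appears in Bernhardsson, Rantzer and Qiu~\cite{BerRQ98}; see also FitzGerald and Horn~\cite{FitH77}. Lemmas~\ref{lem:existence} and~\ref{lem:bound} are condensed forms of arguments in~\cite{PraS21}, which come from~\cite[Theorem 3.2]{BorKMS14} and~\cite[Lemma 6.1]{Kar11}, respectively. The splitting in Lemma~\ref{lem:vector} is a standard device for definiteness results of Finsler--Debreu type~\cite{Deb52}. The contribution is the use of these ideas to shorten the proof of equality. No result of the papers just named is assumed.

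\section{Preliminaries}\label{sec:prelim}

Eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and singular values $\sigma_1\geq\sigma_2\geq\cdots$ are listed with multiplicity, and $\|\cdot\|$ is the Euclidean norm. We write $\widetilde m$ for the infimum corresponding to~\eqref{eq:P}, with the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

Let $A$ and $B$ be self-adjoint operators on a real or complex inner product space of finite dimension at least two. Besides the spectral theorem and the continuity of eigenvalues, we need three consequences of the Courant--Fischer principle~\cite[Chapter 4]{HorJ85}.
\begin{itemize}
\item[(a)] If $\langle x,Ax\rangle\geq\mu\|x\|^2$ on a two-dimensional subspace, then $\lambda_2(A)\geq\mu$.
\item[(b)] If $\langle x,Ax\rangle<\mu\|x\|^2$ for all $x\neq0$ in a subspace of codimension one, then $\lambda_2(A)<\mu$.
\item[(c)] $\lambda_2(A+B)\geq\lambda_{\min}(A)+\lambda_2(B)$ (Weyl's inequality).
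\end{itemize}

Regard $\C^n$ as a real space of dimension $2n$ with the inner product $\langle v,w\rangle:=\real v^*w$. For a symmetric matrix $S\in\C^{n,n}$, put
\[
F_S:=\begin{bmatrix}H&\overline S\\ S&\overline H\end{bmatrix},\qquad
T_Sv:=Hv+\overline{Sv}.
\]
The map $T_S$ is real-linear. It is self-adjoint because $\langle w,T_Sv\rangle=\real(w^*Hv+w^TSv)$ is symmetric in $v$ and $w$. Its quadratic form is
\[
q_S(v):=\langle v,T_Sv\rangle=v^*Hv+\real v^TSv.
\]

\begin{lemma}\label{lem:real}
The matrix $F_S$ and the operator $T_S$ have the same eigenvalues, with the same multiplicities. These do not change when $S$ is multiplied by a complex number of modulus one.
\end{lemma}

\begin{proof}
The real-linear map $Jv:=\frac1{\sqrt2}\left[\begin{smallmatrix}v\\ \overline v\end{smallmatrix}\right]$ satisfies $(Jv)^*(Jw)=\langle v,w\rangle$ and $F_SJv=JT_Sv$. So it carries the $2n$ vectors of an orthonormal eigenbasis of $T_S$ to an orthonormal eigenbasis of $F_S$, with the same eigenvalues. The second claim holds because $q_{e^{2i\theta}S}(v)=q_S(e^{i\theta}v)$ and $v\mapsto e^{i\theta}v$ is an isometry.
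\end{proof}

\section{Maximizing the Rayleigh quotient under symmetric constraints}\label{sec:main}

As in~\cite{PraS21}, for $t=(t_0,\ldots,t_{2k})\in\R^{2k+1}$ define
\[
f(t):=\sum_{j=0}^{k-1}(t_{2j}+it_{2j+1})S_j+t_{2k}S_k,\qquad
F(t):=F_{f(t)},\qquad \psi(t):=\lambda_2(F(t)).
\]
Let $\mathcal S$ be the complex span of $S_0,\ldots,S_k$. Factoring out the phase of the coefficient of $S_k$ writes any $S\in\mathcal S$ as $e^{i\theta}f(t)$. Hence Lemma~\ref{lem:real} gives
\begin{equation}\label{eq:span}
\inf_{t\in\R^{2k+1}}\psi(t)=\inf_{S\in\mathcal S}\lambda_2(T_S).
\end{equation}

We treat attainment, the bound and equality in turn. For the first, write
\[
B(t):=F(t)-F(0)=\begin{bmatrix}0&f(t)^*\\ f(t)&0\end{bmatrix}.
\]
This is the matrix denoted by $t_0H_0+\cdots+t_{2k}H_{2k}$ in~\cite{PraS21}.

\begin{lemma}\label{lem:existence}
Suppose that $\rank f(t)\geq2$ for all $t\neq0$. Then $c:=\min_{\|t\|=1}\lambda_2(B(t))$ is positive, and $\psi$ attains its infimum in the ball
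\begin{equation}\label{eq:ball}
\|t\|\leq\beta:=\frac{\lambda_{\max}(H)-\lambda_{\min}(H)}{c}.
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $B(t)$ are $\pm\sigma_j(f(t))$. So $\lambda_2(B(t))=\sigma_2(f(t))>0$ for $t\ne0$, and $c>0$ by compactness. The eigenvalues of $F(0)$ are those of $H$, each taken twice. For $\|t\|>\beta$, fact~(c) therefore gives
\[
\psi(t)\geq\lambda_{\min}(H)+c\|t\|>\lambda_{\max}(H)=\psi(0).
\]
Thus the minimum of the continuous function $\psi$ over the ball is global.
\end{proof}

\begin{lemma}\label{lem:bound}
For every $S\in\mathcal S$ we have $m\leq\lambda_2(T_S)$.
\end{lemma}

\begin{proof}
If $v$ is a feasible unit vector, then $q_S(w)=(v^*Hv)\|w\|^2$ for all $w$ in the real plane $\C v$. By~(a), $v^*Hv\leq\lambda_2(T_S)$.
\end{proof}

The next lemma is the key step. For $n=1$ we read $\lambda_3$ as $-\infty$.

\begin{lemma}\label{lem:vector}
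Suppose that $S$ minimizes $\lambda_2(T_S)$ over $\mathcal S$, and that $\mu:=\lambda_2(T_S)>\lambda_3(T_S)$. Let $u,v$ be orthonormal eigenvectors of $T_S$ for $\lambda_1(T_S)$ and $\lambda_2(T_S)$, respectively. Then $v$ is feasible and $v^*Hv=\mu$.
\end{lemma}

\begin{proof}
Suppose that $v^TS_jv\neq0$ for some $j$. Choose a complex multiple $R$ of $S_j$ with $v^TRv=-1$. The real hyperplane $u^\perp$ then splits as
\[
u^\perp=\R v\oplus Y,\qquad Y:=\{y\in u^\perp:~\real v^TRy=0\}.
\]
Since $\mu>\lambda_3(T_S)$, the form $g(w):=\langle w,(T_S-\mu I)w\rangle$ is nonpositive on $u^\perp$ and vanishes there only on $\R v$. Hence $g$ is negative definite on $Y$. So is $g(y)+\varepsilon\real y^TRy$, if $\varepsilon>0$ is small enough.

Now take a nonzero $w=sv+y$ with $s\in\R$ and $y\in Y$. Because $(T_S-\mu I)v=0$ and $\real v^TRy=0$, there are no cross terms in
\[
q_{S+\varepsilon R}(w)-\mu\|w\|^2=-\varepsilon s^2+\bigl(g(y)+\varepsilon\real y^TRy\bigr)<0.
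\]
By~(b), $\lambda_2(T_{S+\varepsilon R})<\mu$, which contradicts minimality. Therefore $v$ is feasible, and $v^*Hv=q_S(v)=\mu$.
\end{proof}

Together the lemmas give~\cite[Theorem 3.5]{PraS21}, with a weaker hypothesis for equality. As in~\cite[Lemma 3.1]{PraS21}, the rank condition is imposed only for $t\neq0$, since $f(0)=0$. For $n=1$ we read $\lambda_0$ as $+\infty$.

\begin{theorem}\label{thm:main}
Let $H\in\C^{n,n}$ be Hermitian and $S_0,\ldots,S_k\in\C^{n,n}$ symmetric. Put $\psi(t)=\lambda_2(F(t))$ and $\widetilde\psi(t)=\lambda_{2n-1}(F(t))$. Then
\begin{equation}\label{eq:main}
m\leq\inf_{t\in\R^{2k+1}}\psi(t)\qquad\text{and}\qquad
\widetilde m\geq\sup_{t\in\R^{2k+1}}\widetilde\psi(t).
\end{equation}
In addition:
\begin{enumerate}
\item If $\rank f(t)\geq2$ for all $t\neq0$, then the infimum and the supremum in~\eqref{eq:main} are attained in the ball~\eqref{eq:ball}.
\item If the infimum is attained at $\hat t$ and $\lambda_2(F(\hat t))>\lambda_3(F(\hat t))$, then $m=\psi(\hat t)$. If the supremum is attained at $\hat t$ and $\lambda_{2n-2}(F(\hat t))>\lambda_{2n-1}(F(\hat t))$, then $\widetilde m=\widetilde\psi(\hat t)$. In particular, each equality holds when the optimal value is a simple eigenvalue of $F(\hat t)$.
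\end{enumerate}
\end{theorem}

\begin{proof}
Consider $m$ first. The bound follows from Lemma~\ref{lem:bound} and~\eqref{eq:span}, and attainment is Lemma~\ref{lem:existence}. In part~2, the matrix $S=f(\hat t)$ satisfies the hypotheses of Lemma~\ref{lem:vector}, by~\eqref{eq:span} and Lemma~\ref{lem:real}. So there is a feasible unit vector $v$ with $v^*Hv=\psi(\hat t)$, and $m\geq\psi(\hat t)$.

For $\widetilde m$, apply these statements to $-H,-S_0,\ldots,-S_k$. This replaces $m$ by $-\widetilde m$ and $F(t)$ by $-F(t)$, and $\lambda_j(-F(t))=-\lambda_{2n+1-j}(F(t))$. The rank condition and the numbers $c$ and $\beta$ are unchanged.
\end{proof}

\begin{remark}\label{rem:last}
The proof of~\cite[Lemma 3.4]{PraS21} infers that a number $x^TS_ky$ is real from the fact that $\hat t_{2k}\,x^TS_ky$ is real. This requires $\hat t_{2k}\neq0$, which is not assumed there and can fail (Example~\ref{ex:zero}). Here the issue does not arise, because~\eqref{eq:span} allows a complex coefficient for every constraint.
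\end{remark}

\section{Examples}\label{sec:examples}

The proof is complete, and the two examples below serve only to illustrate the hypotheses. Both have $k=1$.

\begin{example}[A minimizer with $\hat t_{2k}=0$]\label{ex:zero}
Take
\[
H=\begin{bmatrix}0&1\\1&-3\end{bmatrix},\qquad
S_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
S_1=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
The feasible vectors are the nonzero multiples of $(1,0)^T$, so $m=0$. For real $x$ and $y$ we have $T_{S_0}(x+iy)=(H+S_0)x+i(H-S_0)y$. Hence $F(1,0,0)$ has the eigenvalues $1,0,-3,-4$. By~\eqref{eq:main}, $\hat t=(1,0,0)$ is a global minimizer of $\psi$. The optimal eigenvalue is simple, and $\hat t_2=0$.
\end{example}

\begin{example}[The bound can be strict]\label{ex:strict}
Take
\[
H=i\begin{bmatrix}0&1&1\\-1&0&0\\-1&0&0\end{bmatrix},\qquad
S_0=\diag(1,-1,0),\qquad S_1=\diag(0,1,-1).
\]
The feasible vectors are the nonzero multiples of $(1,\pm1,\pm1)^T$. As $H$ is $i$ times a real skew-symmetric matrix, $v^*Hv=0$ for all of them, and $m=0$. For $t\neq0$, the matrix $f(t)$ is nonzero, diagonal and of trace zero, so its rank is at least two. By Theorem~\ref{thm:main}, $\psi$ attains its minimum and $\min\psi\geq0$.

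Suppose that $\psi(t)=0$ for some $t$. Put $S=f(t)$, and let $u$ be an eigenvector of $T_S$ for its largest eigenvalue. Then $T_S$ is negative semidefinite on the invariant subspace $u^\perp$. For each feasible $v$, the real plane $\C v$ contains a nonzero vector $w\in u^\perp$. Since $q_S(w)=0$, we get $T_Sw=0$. Taking absolute values in the first coordinate of $Hw=-\overline{Sw}$ gives
\[
|v_2+v_3|=|t_0+it_1|\,|v_1|.
\]
For $v=(1,1,1)^T$ this says $|t_0+it_1|=2$, and for $v=(1,1,-1)^T$ it says $|t_0+it_1|=0$. This contradiction shows that $\min\psi>0=m$.

So, unlike in~\eqref{eq:karow}, equality can fail for two constraints, even under the rank condition. By Theorem~\ref{thm:main}, $\lambda_2=\lambda_3$ at every minimizer in this example.
\end{example}

\section{Conclusion}

The theorem of Prajapati and Sharma follows from the Courant--Fischer principle once their block matrix is read as the real form $v^*Hv+\real v^TSv$. A feasible vector spans a real plane that bounds $\lambda_2$ from below. When $\lambda_2>\lambda_3$, an infeasible second eigenvector gives a direction in which $\lambda_2$ decreases. The bound is therefore exact whenever its infimum is attained at a point with $\lambda_2>\lambda_3$. Theorem~\ref{thm:main} can replace~\cite[Theorem 3.5]{PraS21} wherever that result is applied, in particular to structured eigenvalue backward errors.

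\end{document}
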